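\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{A\hspace{-3pt}}
\newtheorem{alg}{Algorithm}
\newcommand{\X}{\mathsf{X}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vs}{V^\star}
\newcommand{\Vh}{\widehat V}
\newcommand{\tO}{\widetilde O}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\KL}{\mathrm{KL}}

\title{Upper Confidence Bounds for the Optimal Value Function\\ at Minimax Simulation Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
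\maketitle

\begin{abstract}
An upper confidence bound for the optimal value function $\Vs$ shows how much a policy $\pi$ can still be improved. In a $d$-dimensional Lipschitz model, the upper value iteration procedure ({\sf UVIP}) of Belomestny, Levin, Naumov and Samsonov reaches an error of order $\eps+\|\Vs-V^\pi\|$ after about $\eps^{-(d+2)}$ simulator calls. Under weaker assumptions, we remove the term $\|\Vs-V^\pi\|$ and lower the exponent to $\max\{2,d\}$. At a single state, with $K$ actions and discount factor $\gamma$, we obtain the error $\eps+\theta\|\Vs-V^\pi\|$, for any fixed $\theta>0$, with exponent $\max\{2,(1/d+\log(1/\gamma)/\log K)^{-1}\}$. This includes $d=\infty$, where no regularity is assumed. Both exponents are optimal. We also prove that for $d=\infty$ and $\theta=0$ the exponent exceeds $2$ for every discount factor.
\end{abstract}

\section{Introduction}
Suppose that a learning algorithm has returned a policy $\pi$ for a discounted Markov decision process (MDP), and that its value function $V^\pi$ has been computed. Whether more training is worthwhile depends on the gap $\Delta_\pi=\Vs-V^\pi$, so one needs an upper bound for $\Vs$. Belomestny, Levin, Naumov and Samsonov \cite{UVIP} obtain such bounds from a simulator. Their main result \cite[Theorem 6.1]{UVIP} says that in a compact Lipschitz model the $k$-th iterate of {\sf UVIP} satisfies, with probability at least $1-\delta$,
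\begin{equation}\label{eq:old}
\|\Vh_k-\Vs\|\lesssim\gamma^k\|\Vh_0-\Vs\|+\|\Delta_\pi\|+\frac{I_{\mathcal D}+\mathsf D\sqrt{\log(1/\delta)}}{\sqrt{M}}+\rho(\X_N,\X).
\end{equation}
Here $M$ is the inner sample size, $\rho(\X_N,\X)$ is the covering radius of the design, and $I_{\mathcal D}$ and $\mathsf D$ are the Dudley integral and the diameter of the state-action space.

This bound has two limitations. The term $\|\Delta_\pi\|$ does not decrease with the simulation effort. Moreover, on $[0,1]^d$ it takes of order $\eps^{-(d+2)}$ simulator calls to bring the last two terms below $\eps$. We remove the first limitation and find the exponents that should replace $d+2$.

\paragraph{Contributions and Organization}
For a model with $K$ actions put
\begin{equation}\label{eq:kappa}
\beta=\frac{\log K}{\log(1/\gamma)},\qquad \kappa(d,\nu)=\max\Bigl\{2,\Bigl(\frac1d+\frac1\nu\Bigr)^{-1}\Bigr\}.
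\end{equation}
\begin{itemize}
\item A multilevel upper iteration satisfies \eqref{eq:old} without the term $\|\Delta_\pi\|$. It gives $\Vs\le\Vh\le\Vs+\eps$ at all states after $\tO(\eps^{-\max\{2,d\}})$ calls (Theorem~\ref{th:unif} and Corollary~\ref{cor:unif}).
\item At one state, the error $\eps+\theta\|\Delta_\pi\|$ costs $\tO(\eps^{-\kappa(d,\beta)})$ calls for every fixed $\theta>0$. The exponent is at most $\max\{2,\beta\}$ on any state space. For $\theta=0$ we obtain an exponent that is optimal up to a factor $1+o(1)$ as $K\to\infty$ (Theorem~\ref{th:point}).
\item Neither $\max\{2,d\}$ nor $\kappa(d,\beta)$ can be lowered, even if the bound has to be tight only when $\pi$ is optimal (Theorem~\ref{th:lower}). Without regularity, estimating $\Vs(x_0)$ takes at least of order $\eps^{-2-c}$ calls, where $c>0$ for every $\gamma$ (Theorem~\ref{th:sep}).
\end{itemize}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:concept} explains the idea, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:theory} states the theorems. Open questions are listed in Section~\ref{sec:concl}. The theorems are proved in Appendix~\ref{sec:proofs}.

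\paragraph{Notations and definitions.}
We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $y_+=\max\{y,0\}$, and $[y]_a^b$ for the projection of $y$ onto $[a,b]$. The sign $\lesssim$ hides a constant, and $\tO$ hides in addition a power of $\log(1/(\eps\delta))$. Both may depend on $\gamma$, $K$, $d$ and the constants in the assumptions, and on nothing else.

\section{Preliminary}\label{sec:prelim}
An MDP consists of a state space $\X$, an action space $\A$, transition kernels $\MK^a$, rewards $r^a$ and a discount factor $\gamma\in(0,1)$. Put $\Z=\X\times\A$ and $H=(1-\gamma)^{-1}$. The rewards are bounded in absolute value by $R_{\max}$, so all value functions are bounded by $B=HR_{\max}$. The Bellman operator
\[
\T f(x)=\sup_a\{r^a(x)+\gamma\MK^af(x)\}
\]
is a monotone $\gamma$-contraction with fixed point $\Vs$. For finite $\A$, let $\pi^\star$ be a measurable policy that attains the maximum in $\T\Vs$. Let $\MK^\star$ be its kernel, and let $\E^\star_x$ denote expectation for its chain $(X_t)$ started at $x$.

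We use the simulator of \cite{UVIP}. It is a map $\psi$ such that $\psi(x,a,\xi)\sim\MK^a(\cdot|x)$ when the seed $\xi$ has law $P_\xi$. As there, a seed may be reused at several pairs $(x,a)$. A \emph{call} is one evaluation of $\psi$, and the cost of a procedure is its number of calls. The functions $r^a$ and $V^\pi$ are known.

\section{Related Works}\label{sec:related}
The upper bounds of \cite{UVIP} come from martingale duality. A finite-horizon version based on regression is analysed in \cite{BS}. Its error bounds involve the approximation error of a basis and density ratios of the transitions.

Sparse sampling \cite{KMN} estimates $\Vs(x_0)$ on any state space at a cost that is quasi-polynomial in $1/\eps$; see \cite{GVM} for instance-dependent bounds. Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} obtained a polynomial cost by recursive multilevel Monte Carlo, without identifying the best exponent. For a fixed number of nested expectations, Syed and Wang \cite{SW} reach every exponent above $2$. Theorem~\ref{th:sep} shows that this fails over an infinite horizon, however strong the discounting. The exponent $\max\{2,\beta\}$ is known from open-loop planning \cite{BM}, where one competes with fixed action sequences. Our bounds compete with all feedback policies.

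The closest work is that of Belomestny \cite{B26}. He considers two actions on $[0,1]^d$, $\gamma\ge1/2$, and kernels that are nonexpansive in the Wasserstein distance. He shows that the logarithm of the minimax cost of estimating $\Vs(x_0)$ is $\min\{d,H\}\log(H/\eps)$ up to universal factors. The exponent is thus determined up to a constant factor. We determine it exactly for the certification problem of \cite{UVIP}, and up to a factor $1+o(1)$ for estimation with many actions. The models differ for finite $d$, since we reuse seeds and \cite{B26} does not. For $d=\infty$ we need only independent transitions. Planning under noise is also the subject of the recent preprint \cite{Noise}, with which we have not compared our results.

Several of our tools are known. The estimator \eqref{eq:ml} is multilevel parametric integration \cite{HS}, and the added bonus is the usual optimism device \cite{AOM}. Section~\ref{sec:concept} starts from reward shaping \cite{NHR} and the classical residual bound \cite{Mac}. Comparing a policy with uniformly random actions goes back to \cite{KMN2}, and our allocation of samples over scales resembles Levin's strategy in property testing \cite{Gol}. The recursion \eqref{eq:est} is a variant of those in \cite{BJKK,SW,B26}. The first construction for Theorem~\ref{th:lower} adapts the digit encoding of \cite{B26} so that all $d$ coordinates are used and $V^\pi$ reveals nothing. The induction for Theorem~\ref{th:sep} is in the spirit of composition theorems for query complexity \cite{BB}.

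\section{Bellman Residuals and the Main Concept}\label{sec:concept}
The term $\|\Delta_\pi\|$ in \eqref{eq:old} cannot be removed by a better analysis of {\sf UVIP}. Take $\X=\A=\{0,1\}$ and $\psi(x,a,\xi)=a+\xi\bmod 2$ with a fair bit $\xi$. Let $r^0(1)=0$, let the other rewards be $1$, and let $\pi\equiv0$. Then $\Vs\equiv H$, and for each seed the penalty $V^\pi(\psi(x,a,\xi))-\MK^aV^\pi(x)$ equals $-1/2$ for one action. Hence even the exact {\sf UVIP} limit exceeds $\Vs$ by at least $\gamma/2$ at $x=0$. The procedure itself has to change.

For the uniform bound we replace the penalty by an explicit confidence bonus. For the bound at one state we use residuals. Let $\A$ be finite and let $W\le\Vs$ be a known bounded function, for example $V^\pi$. Put
\[
D=\Vs-W,\qquad\alpha(x,a)=r^a(x)+\gamma\MK^aW(x)-W(x),\qquad g(x)=\max_a\alpha(x,a).
\]
The Bellman equation becomes $D=\max_a\{\alpha(\cdot,a)+\gamma\MK^aD\}$. Since $D\ge0$, we have $g\le D$. The classical bound $D\le H\sup g$ requires a search of the whole space. It is enough, however, to find a level $u$ that $g$ rarely exceeds along the optimal trajectory.

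\begin{lem}\label{lem:clip}
For $u\ge0$ put $U=Hu$ and $S(x)=\sum_{t\ge0}\gamma^t\E^\star_x(g(X_t)-u)_+$. Define
\[
D_0=0,\qquad D_{k+1}=\bigl[\max_a\{\alpha(\cdot,a)+\gamma\MK^aD_k\}\bigr]_0^U .
\]
Then $0\le D-D_k\le\gamma^kU+S$ for all $k\ge0$.
\end{lem}
\begin{proof}
Monotonicity and $D\ge0$ give $D_k\le D$. For $k=0$,
\[
D(x)=\sum_t\gamma^t\E^\star_x\alpha(X_t,\pi^\star(X_t))\le U+S(x).
\]
The maximum in the definition of $D_{k+1}$ is at most $g+\gamma U=U+g-u$, so clipping lowers it by at most $(g-u)_+$. Thus $D-D_{k+1}\le(g-u)_++\gamma\MK^\star(D-D_k)$. The identity $S=(g-u)_++\gamma\MK^\star S$ completes the induction.
\end{proof}

Random trajectories will give a level $u\le\|D\|$ with $S(x_0)\le\eps/4$, without knowledge of $\pi^\star$. The remaining problem has values in $[0,Hu]$, and it is cheap when $\pi$ is good.

\section{Multilevel Algorithms}\label{sec:alg}
\paragraph{Estimating the transition operator.}
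Let $\Z$ carry a metric $\rho$ of diameter at most $1$. Let $\Z_j$ be a $2^{-j}$-net of $\Z$ of minimal cardinality $N_j$. Fix $J\ge0$. For $z\in\Z$, let $z_J$ be the point of $\Z_J$ nearest to $z$, and let $z_{j-1}$ be the point of $\Z_{j-1}$ nearest to $z_j$. Ties are broken in a fixed order. With independent seeds $\xi_{j,m}$, shared by all $z$, define
\begin{equation}\label{eq:ml}
\widehat\MK f(z)=\sum_{j=0}^J\frac1{M_j}\sum_{m=1}^{M_j}\bigl\{f(\psi(z_j,\xi_{j,m}))-f(\psi(z_{j-1},\xi_{j,m}))\bigr\},
\end{equation}
where the subtracted term is absent for $j=0$. The $j$-th average depends on $z$ only through $z_j$. It is computed when first needed and then stored.

Call $f$ \emph{$G$-regular} if $\|f\|\le G$ and $f(\psi(\cdot,\xi))$ is $(G/2)$-Lipschitz for every $\xi$. Put
\[
\ell_j(\delta)=\log\frac{2^{j+2}N_j}{\delta},\qquad
\mathcal E(\delta)=G\Bigl(2^{-J}+\sum_{j=0}^J2^{-j}\sqrt{2\ell_j(\delta)/M_j}\Bigr).
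\]
The estimator is \emph{tuned to $(\eta,\delta)$} if
\begin{equation}\label{eq:tune}
J=\lceil\log_2(2G/\eta)\rceil_+,\qquad M_j=\lceil8(J+1)^2G^2\ell_j(\delta)4^{-j}\eta^{-2}\rceil .
\end{equation}
In that case $\mathcal E(\delta)\le\eta$.

\begin{alg}[bound at all states]\label{alg:unif}
The inputs are $k$, $J$, $(M_j)$, $\delta$, constants $L$ and $G$, and a function $\Vh_0$. Let $\X_J$ be a finite $2^{-J}$-net of $\X$. For $i=1,\dots,k$ put $\delta_i=(1-\gamma)\gamma^{k-i}\delta$, draw fresh seeds, and compute
\begin{align*}
\widetilde V_i(x')&=\sup_a\{r^a(x')+\gamma\widehat\MK\Vh_{i-1}(x',a)\}+\mathcal E(\delta_i),&&x'\in\X_J,\\
\Vh_i(x)&=\Bigl[\min_{x'\in\X_J}\{\widetilde V_i(x')+L\rho_\X(x,x')\}\Bigr]_{-B}^{B},&&x\in\X .
\end{align*}
\end{alg}

The second algorithm is for $K$ actions and $3\le d\le\infty$. It obtains values of $\alpha$ from \emph{$\eta$-oracles}. An $\eta$-oracle that serves $n$ queries with failure probability $\delta'$ estimates $\MK^aW(x)$ as follows. If $d<\infty$, it uses \eqref{eq:ml} with its own seeds, tuned to $(\eta,\delta')$. If $d=\infty$, it averages $W$ over $\lceil2B^2\eta^{-2}\log(2n/\delta')\rceil$ fresh transitions per query. In each of Stages 2 and 3, a failure probability $\delta/5$ is divided equally among the oracles.

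\begin{alg}[bound at one state]\label{alg:point}
The inputs are $x_0$, $V^\pi$, $\eps$, $\delta$, $\theta\ge0$ and $\nu\ge\max\{2,\beta\}$. Put $h=2B\eps^{\kappa(d,\nu)/d}$.

\emph{Stage 1 (baseline).} If $d=\infty$, put $W=V^\pi$. Otherwise run Algorithm~\ref{alg:unif} as in Corollary~\ref{cor:unif}, with accuracy $h$ and failure probability $\delta/5$. Call its output $\overline V$ and put $W=\max\{V^\pi,\overline V-h\}$.

\emph{Stage 2 (residual level).} For $\tau>0$ put $\eta_{t,i}=2^i\gamma^{-t}\tau$, and let $\mathcal I$ be the set of pairs of integers $t,i\ge0$ with $\eta_{t,i}<h$. Take the largest $\tau\in\{\eps,\eps/2,\eps/4,\dots\}$ with $(4|\mathcal I|+H)\tau\le\eps/4$. For each $(t,i)\in\mathcal I$, simulate
\[
n_{t,i}=\lceil K^t2^i\log(5|\mathcal I|/\delta)\rceil
\]
independent trajectories of length $t$ from $x_0$ with uniformly random actions. At each endpoint $y$ compute $\widehat g(y)=\max_a\widehat\alpha(y,a)$ with an $\eta_{t,i}$-oracle. Let $u$ be the largest of all the numbers $\widehat g(y)-\eta_{t,i}$, projected onto $[0,h]$.

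\emph{Stage 3 (correction).} Put $U=Hu$ and $\sigma=(\eps+\theta u)/8$. Let $k\ge0$ be the least integer with $\gamma^kU\le\sigma$, and put
\[
\sigma_{t,i}=2^i(2\gamma)^{-t}\sigma,\qquad p=2\lceil\log_2K\rceil,\qquad m_j=576\,p\,4^j(j+1)^2 .
\]
The routine $\Est(t,i,x)$ returns $0$ if $t=k$ or $\sigma_{t,i}\ge U$. Otherwise it returns $[\max_a\{\widehat\alpha(x,a)+\gamma\Sigma_a\}]_0^U$. Here $\widehat\alpha$ comes from a $(\sigma_{t,i}/4)$-oracle attached to the pair $(t,i)$, and
\begin{equation}\label{eq:est}
\Sigma_a=\sum_{j\ge0:\ \sigma_{t+1,i+j}<U}\frac1{m_j}\sum_{l=1}^{m_j}\bigl\{\Est(t+1,i+j,Y^a_{j,l})-\Est(t+1,i+j+1,Y^a_{j,l})\bigr\}.
\end{equation}
The states $Y^a_{j,l}\sim\MK^a(\cdot|x)$ are independent, and every invocation of $\Est$ draws fresh transitions. Let $\widehat D$ be the median of $2\lceil4\log(5/\delta)\rceil+1$ runs of $\Est(0,0,x_0)$. Output
\[
\Vh(x_0)=W(x_0)+\widehat D+3\sigma+\eps/4 .
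\]
\end{alg}

\section{Theoretical Results}\label{sec:theory}
Throughout, $\eps,\delta\in(0,1/2)$ unless stated otherwise.

\begin{assum}\label{a:sim}
The map $\psi:\X\times\A\times\Xi\to\X$ is measurable, and $\psi(x,a,\xi)\sim\MK^a(\cdot|x)$ for $\xi\sim P_\xi$. The rewards are measurable, and $\|r^a\|\le R_{\max}$ for all $a$, where $R_{\max}\ge1$.
\end{assum}

\begin{assum}\label{a:lip}
The metric space $(\Z,\rho)$ is totally bounded and has diameter at most $1$. Also $\rho((x,a),(x',a))=\rho_\X(x,x')$ for a metric $\rho_\X$ on $\X$. Each $r^a$ is $L_{\max}$-Lipschitz, each $\psi(\cdot,\cdot,\xi)$ is $L_\psi$-Lipschitz, and $\gamma L_\psi<1$.
\end{assum}

After rescaling the metrics, these conditions hold whenever the theorem of \cite{UVIP} applies with $I_{\mathcal D}<\infty$. That theorem requires in addition that $L_\psi\le1$ and that $V^\pi\circ\psi$ be Lipschitz. Fix constants
\[
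L\ge L_{\max}/(1-\gamma L_\psi),\qquad G\ge\max\{B,2L,2LL_\psi\}.
\]

\begin{thm}\label{th:unif}
Assume A\ref{a:sim} and A\ref{a:lip}. Let $\Vh_0$ be $L$-Lipschitz with $\|\Vh_0\|\le B$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:unif} satisfies
\begin{equation}\label{eq:new}
\|\Vh_k-\Vs\|\le\gamma^k\|\Vh_0-\Vs\|+3H\,\mathcal E\bigl(\delta/(\mathrm eH)\bigr).
\end{equation}
If $\Vh_0\ge\Vs$, then $\Vh_k\ge\Vs$ on all of $\X$ on the same event. The cost is at most $2k\sum_{j\le J}N_jM_j$.
\end{thm}
\begin{proof}See Section~\ref{sec:pf-unif}.\end{proof}

\begin{cor}\label{cor:unif}
Under the assumptions of Theorem~\ref{th:unif} the following hold.

(i) If $M_j=M$ for all $j$, then with probability at least $1-\delta$,
\[
\|\Vh_k-\Vs\|\lesssim\gamma^k\|\Vh_0-\Vs\|+\frac{I_{\mathcal D}+\sqrt{\log(1/\delta)}}{\sqrt M}+2^{-J}.
\]

(ii) Suppose that $N_j\le C_\Z2^{jd}$ for all $j$, and let $0<\eps\le2B$. Take $\Vh_0\equiv B$ and $k=\lceil\log(4B/\eps)/\log(1/\gamma)\rceil$, and tune to $(\eps/(6H),\delta/(\mathrm eH))$. Then $\Vs\le\Vh_k\le\Vs+\eps$ on $\X$ with probability at least $1-\delta$. The cost is $\tO(\eps^{-\max\{2,d\}})$.
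\end{cor}
\begin{proof}See Section~\ref{sec:pf-unif}.\end{proof}

Part (i) is \eqref{eq:old} without the policy term. Dynamics with $\gamma L_\psi\ge1$ are covered too. Replace the metrics by their $s$-th powers, with $s\in(0,1)$ chosen so that $\gamma L_\psi^s<1$. This changes $d$ to $d/s$.

\paragraph{Confidence bounds at one state.}
The next assumption has a parameter $d\in\{1,2,\dots,\infty\}$.

\begin{assum}\label{a:dim}
There are $K$ actions, $2\le K<\infty$. If $d<\infty$, then A\ref{a:lip} holds, $N_j\le C_\Z2^{jd}$ for all $j$, and each $V^\pi(\psi(\cdot,\cdot,\xi))$ is $L_\pi$-Lipschitz. If $d=\infty$, nothing more is required.
\end{assum}

For $d<\infty$ we also take $G\ge2L_\pi$. Let $\beta_+$ be the least $\nu>2$ such that
\begin{equation}\label{eq:betaplus}
2^{26}(K\log_2K)\,\gamma^\nu\le\min\{1,\nu-2\}^3 .
\end{equation}
The numerical constant is not optimised. We have
\[
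\max\{2,\beta\}<\beta_+\le\max\Bigl\{3,\frac{\log(2^{26}K\log_2K)}{\log(1/\gamma)}\Bigr\},
\]
and $\beta_+\to2$ as $\gamma\to0$ with $K$ fixed.

\begin{thm}\label{th:point}
Assume A\ref{a:sim} and A\ref{a:dim} with $d\ge3$. For every $x_0$ and $\theta\ge0$, with probability at least $1-\delta$ the output of Algorithm~\ref{alg:point} satisfies
\begin{equation}\label{eq:point}
\Vs(x_0)\le\Vh(x_0)\le\Vs(x_0)+\eps+\theta\|\Delta_\pi\| .
\end{equation}

(i) Let $\nu=\max\{2,\beta\}$. For $\theta>0$ the cost is always
\[
\tO\bigl(\eps^{-\kappa(d,\beta)}+\eps^{-2}\theta^{-(\beta_+-2)}\bigr).
\]
On the event above, the same bound holds for all $\theta\ge0$ with $\|\Delta_\pi\|/\eps$ in place of $1/\theta$.

(ii) Let $\nu=\beta_+$ and $\theta=0$. Then the cost is always $\tO(\eps^{-\kappa(d,\beta_+)})$.
\end{thm}
\begin{proof}See Section~\ref{sec:pf-point}.\end{proof}

For $d\le2$, Corollary~\ref{cor:unif}(ii) already gives \eqref{eq:point} with $\theta=0$ and exponent $\kappa(d,\beta)=2$.

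\paragraph{Lower bounds.}
For $d<\infty$, let $\mathcal M_d$ be the class of pairs of a model and a policy that satisfy A\ref{a:sim} and A\ref{a:dim} with $\X=[0,1]^d$, $\A=\{0,\dots,K-1\}$, $R_{\max}=L_\psi=L_\pi=1$, $L_{\max}=2$ and
\[
\rho((x,a),(x',a'))=\max\{\|x-x'\|_\infty,\mathbb I_{\{a\ne a'\}}\}.
\]
Let $\mathcal M_\infty$ consist of all pairs with $K$ actions that satisfy A\ref{a:sim} with $R_{\max}=1$. A procedure is told everything except $\psi$, including $\pi$ and $V^\pi$. It may be randomised and may choose all three arguments of each call adaptively.

We call a procedure an \emph{$\eps$-certificate} if it has two properties.
\begin{itemize}
\item On every member of the class, $\Vh(x_0)\ge\Vs(x_0)$ with probability at least $3/4$.
\item If $\Delta_\pi\equiv0$, then $\Vh(x_0)\le\Vs(x_0)+\eps$ with probability at least $3/4$.
\end{itemize}
The certificate is \emph{uniform} if one run returns a function $\Vh$ with these properties at every state. A guarantee of the form \eqref{eq:point} with $\delta\le1/4$ gives a certificate, whatever the value of $\theta$.

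\begin{thm}\label{th:lower}
There is $c=c(\gamma,K,d)>0$ such that the following holds for all small $\eps$. Every $\eps$-certificate for $\mathcal M_d$, $d\le\infty$, has worst-case cost at least $c\,\eps^{-\kappa(d,\beta)}$. Every uniform $\eps$-certificate for $\mathcal M_d$, $d<\infty$, has worst-case cost at least $c\,\eps^{-\max\{2,d\}}$.
\end{thm}
\begin{proof}See Section~\ref{sec:pf-lower}.\end{proof}

Thus Corollary~\ref{cor:unif}(ii), and Theorem~\ref{th:point}(i) for fixed $\theta>0$, are optimal up to logarithmic factors. For $\theta=0$ the optimal exponent lies between $\kappa(d,\beta)$ and $\kappa(d,\beta_+)$. Both equal $2$ when $1/d+1/\beta_+\ge1/2$. Their ratio is at most $\beta_+/\beta$, which tends to $1$ as $K\to\infty$, uniformly in $\gamma\ge1/2$. The next theorem shows that the two problems can have different exponents.

\begin{thm}\label{th:sep}
For every $\gamma\in(0,1)$ there are $c,c'>0$ such that the following holds for all $K\ge2$ and all small $\eps$. Suppose that a procedure estimates $\Vs(x_0)$ to within $\eps$, with probability at least $3/4$, on every finite model in $\mathcal M_\infty$. Then its worst-case cost is at least $c'\eps^{-2-c}$.
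\end{thm}
\begin{proof}See Section~\ref{sec:pf-sep}.\end{proof}

In particular, if $K\gamma^2\le1$, certification on $\mathcal M_\infty$ costs $\tO(\eps^{-2})$ and estimation costs polynomially more. The hard instances are optimal stopping problems.

\section{Conclusion and Future Work}\label{sec:concl}
We have removed the policy term from \eqref{eq:old} and found the minimax exponents of upper confidence bounds for $\Vs$, both uniformly and at one state. Some questions remain open. The exact exponent at one state for $\theta=0$ is not determined in general, and we do not know whether it exceeds $\beta$ when $d=\infty$ and $\beta$ is large. We have not optimised the logarithmic factors or the constants, which grow quickly with $H$. Our results count simulator calls only, and we have not tested the algorithms numerically.

\appendix
\section{Proof of the Main Results}\label{sec:proofs}
Both upper bounds use the following property of \eqref{eq:ml}.

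\begin{prop}\label{prop:ml}
Let $f$ be $G$-regular and independent of the seeds. With probability at least $1-\delta$,
\[
\sup_{x,a}|\widehat\MK f(x,a)-\MK^af(x)|\le\mathcal E(\delta).
\]
Suppose also that $N_j\le C_\Z2^{jd}$ and that the estimator is tuned to $(\eta,\delta)$ with $\eta\le2BH$. Up to logarithmic factors, evaluating it everywhere costs $O(\eta^{-\max\{2,d\}})$. For $d\ge2$, evaluating it at $n$ points costs $O(\eta^{-2}n^{1-2/d})$, again up to logarithmic factors.
\end{prop}
\begin{proof}
Since $\rho(z_j,z_{j-1})\le2^{1-j}$, each summand of level $j$ is bounded by $G2^{-j}$ in absolute value. By Hoeffding's inequality, the average at a given point of $\Z_j$ deviates from its mean by more than $G2^{-j}\sqrt{2\ell_j(\delta)/M_j}$ with probability at most $2^{-j-1}\delta/N_j$. Take a union bound over all points and levels. The means telescope to $\E f(\psi(z_J,\xi))$, which is within $G2^{-J}$ of $\E f(\psi(z,\xi))$. This proves the first claim.

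Evaluation at $n$ points costs at most $2\sum_j\min\{n,N_j\}M_j$. Under \eqref{eq:tune} we have $2^J\lesssim1/\eta$, so $M_j$ is at most $4^{-j}\eta^{-2}$ times a logarithmic factor. The cost bounds follow from $N_j4^{-j}\lesssim2^{J(d-2)_+}$ and
\[
\min\{n,N_j\}\le n^{1-2/d}N_j^{2/d}\lesssim n^{1-2/d}4^j.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:unif} and Corollary~\ref{cor:unif}}\label{sec:pf-unif}
Since $L_{\max}+\gamma LL_\psi\le L$, the operator $\T$ preserves bounded $L$-Lipschitz functions. Hence $\Vs$ is $L$-Lipschitz. Every iterate $\Vh_i$ is $L$-Lipschitz and bounded by $B$, so it is $G$-regular.

Apply Proposition~\ref{prop:ml} at step $i$, conditionally on the past. As $\sum_i\delta_i\le\delta$, with probability at least $1-\delta$ we have, for all $i\le k$,
\[
\T\Vh_{i-1}\le\widetilde V_i\le\T\Vh_{i-1}+2\mathcal E(\delta_i)\quad\text{on }\X_J .
\]
Moreover, for every $x$,
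\[
\Vs(x)\le\min_{x'\in\X_J}\{\Vs(x')+L\rho_\X(x,x')\}\le\Vs(x)+2L2^{-J},
\]
and $2L2^{-J}\le\mathcal E(\delta_i)$. Projection onto $[-B,B]$ is monotone, nonexpansive and fixes $\Vs$. Therefore $\Vh_{i-1}\ge\Vs$ implies $\Vh_i\ge\Vs$, and in all cases
\[
\|\Vh_i-\Vs\|\le\gamma\|\Vh_{i-1}-\Vs\|+3\mathcal E(\delta_i).
\]
The function $m\mapsto\mathcal E(\gamma^m\delta/H)$ is concave and increasing. The weights $(1-\gamma)\gamma^m$ have mean $\gamma H$, and $\gamma^{\gamma H}\ge1/\mathrm e$. Jensen's inequality gives
\[
\sum_{m\ge0}\gamma^m\mathcal E(\gamma^m\delta/H)\le H\,\mathcal E(\delta/(\mathrm eH)).
\]
Iterating the recursion proves \eqref{eq:new}. Each step costs at most $2\sum_jN_jM_j$.

For part (i) of the corollary, let $\mathcal N(v)$ be the covering number of $\Z$ at radius $v$, so that $I_{\mathcal D}=\int_0^1\sqrt{\log\mathcal N(v)}\,dv$. Then
\[
2^{-j}\sqrt{\log N_j}\le2\int_{2^{-j-1}}^{2^{-j}}\sqrt{\log\mathcal N(v)}\,dv .
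\]
Summing over $j$ gives $\sum_j2^{-j}\sqrt{\ell_j(\delta/(\mathrm eH))}\lesssim I_{\mathcal D}+\sqrt{\log(1/\delta)}$. In part (ii) both terms of \eqref{eq:new} are at most $\eps/2$, and Proposition~\ref{prop:ml} bounds the cost.\qed

\subsection{Proof of Theorem~\ref{th:point}}\label{sec:pf-point}
\emph{The baseline.} We always have $\|W\|\le B$, and $W$ is $G$-regular if $d<\infty$. By Corollary~\ref{cor:unif}, outside an event of probability $\delta/5$,
\begin{equation}\label{eq:base}
0\le D\le\min\{h,\Delta_\pi\}.
\end{equation}
For $d=\infty$ this holds surely, because $h=2B$. Condition on a function $W$ that satisfies \eqref{eq:base}.

\emph{The oracles.} For the analysis, whenever an $\eta$-oracle errs by more than $\eta$, replace its answer by the exact value of $\alpha$. By Proposition~\ref{prop:ml} if $d<\infty$, and by Hoeffding's inequality if $d=\infty$, the modified run differs from the real one with probability at most $2\delta/5$. We study the modified run. Conditionally on the stored seeds, each answer is a function of its query and of fresh randomness only, and it is always within the stated accuracy.

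\emph{The residual level.} At every endpoint $y$ of batch $(t,i)$,
\[
g(y)-2\eta_{t,i}\le\widehat g(y)-\eta_{t,i}\le g(y)\le D(y).
\]
Together with \eqref{eq:base}, this gives $u\le\|\Delta_\pi\|$ and $g(y)\le u+2\eta_{t,i}$.

Let $\mu_t$ be the law of the endpoint of a uniformly controlled trajectory of length $t$. Put $w=K^{-t}2^{-i}$ and choose a quantile $c$ with $\mu_t(g>c)\le w\le\mu_t(g\ge c)$. The batch misses $\{g\ge c\}$ with probability at most $\exp(-wn_{t,i})\le\delta/(5|\mathcal I|)$. Thus, outside an event of probability $\delta/5$,
\[
\mu_t(g>u+2\eta_{t,i})\le K^{-t}2^{-i}\quad\text{for all }(t,i)\in\mathcal I .
\]
Since $\MK^\star\le\sum_a\MK^a$, the law of $X_t$ under $\pi^\star$ is at most $K^t\mu_t$. Hence under $\pi^\star$ the event $g(X_t)-u>2\eta_{t,i}$ has probability at most $2^{-i}$.

Let $I_t$ be the number of indices $i$ with $(t,i)\in\mathcal I$. If $I_t\ge1$, integrate the tail and use $g\le h\le\eta_{t,I_t}$ to get
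\[
\E^\star_{x_0}(g(X_t)-u)_+\le2\eta_{t,0}+\sum_{i<I_t}2(\eta_{t,i+1}-\eta_{t,i})2^{-i}\le4I_t\gamma^{-t}\tau .
\]
The times with $I_t=0$ are those with $\gamma^th\le\tau$, and they contribute at most $H\tau$ to $S(x_0)$. Consequently
\begin{equation}\label{eq:S}
S(x_0)\le(4|\mathcal I|+H)\tau\le\eps/4 .
\end{equation}

\emph{The correction.} Condition also on Stage 2 and on the stored seeds. We prove by backward induction on $t$ that
\begin{equation}\label{eq:lp}
\|\Est(t,i,x)-D_{k-t}(x)\|_p\le\sigma_{t,i}\quad\text{for all }i\text{ and }x .
\end{equation}
If $t=k$ or $\sigma_{t,i}\ge U$, this holds because $D_0=0$ and $0\le D_{k-t}\le U$.

Otherwise, the expectations in \eqref{eq:est} telescope to $\E\,\Est(t+1,i,Y)$ with $Y\sim\MK^a(\cdot|x)$. Hence
\[
\gamma|\E\Sigma_a-\MK^aD_{k-t-1}(x)|\le\gamma\sigma_{t+1,i}=\sigma_{t,i}/2 .
\]
The differences in \eqref{eq:est} are independent, and those of level $j$ have $L^p$ norm at most $3\cdot2^j\sigma_{t+1,i}$. For independent variables $\zeta_l$ and $p\ge2$, symmetrisation and the inequalities of Khintchine and Minkowski give
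\[
\Bigl\|\sum_l(\zeta_l-\E\zeta_l)\Bigr\|_p\le2\sqrt p\,\Bigl(\sum_l\|\zeta_l\|_p^2\Bigr)^{1/2}.
\]
As $K^{1/p}\le\sqrt2$ and $\sum_j4^j/m_j\le2/(576p)$, we obtain
\[
\gamma\bigl\|\max_a|\Sigma_a-\E\Sigma_a|\bigr\|_p\le\sqrt2\cdot3\sigma_{t,i}\sqrt{2/576}=\sigma_{t,i}/4 .
\]
The oracle adds at most $\sigma_{t,i}/4$. The maximum and the projection are nonexpansive, so \eqref{eq:lp} follows.

By Markov's inequality, one run of $\Est(0,0,x_0)$ errs by more than $2\sigma$ with probability at most $1/4$. By Hoeffding's inequality, $|\widehat D-D_k(x_0)|\le2\sigma$ outside an event of probability $\delta/5$. Lemma~\ref{lem:clip} and \eqref{eq:S} give $0\le D(x_0)-D_k(x_0)\le\sigma+\eps/4$. Therefore
\[
0\le\Vh(x_0)-\Vs(x_0)\le5\sigma+\eps/4\le\eps+\theta u .
\]
The exceptional events have total probability at most $\delta$. This proves \eqref{eq:point}.

\emph{Cost of Stages 1 and 2.} Write $\kappa=\kappa(d,\nu)$ and $q=1-2/d\in[1/3,1]$. An $\eta$-oracle serves $n$ queries at cost $\tO(\eta^{-2}n^q)$. The definition of $\kappa$ gives $\kappa\le d$ and $(1-\kappa/d)\nu\le\kappa$. Hence $h\ge\eps$, $(h/\eps)^\nu\lesssim\eps^{-\kappa}$, and
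\[
h^{-2}(h/\eps)^{\nu q}\lesssim\eps^{-2\kappa/d-\kappa q}=\eps^{-\kappa}.
\]
A power of $y$ is largest at an endpoint of an interval, so
\begin{equation}\label{eq:budget}
y^\nu+\eps^{-2}y^{\nu q-2}\lesssim\eps^{-\kappa}\quad\text{for }1\le y\le h/\eps .
\end{equation}
Enlarging this range by a logarithmic factor changes the bound only by a logarithmic factor.

For $d<\infty$, Stage 1 costs $\tO(h^{-d})=\tO(\eps^{-\kappa})$. In Stage 2, the quantities $|\mathcal I|$, $\eps/\tau$ and the trajectory lengths are $\tO(1)$. For $(t,i)\in\mathcal I$ put $y=2^i\gamma^{-t}\in[1,h/\tau]$. Since $K=\gamma^{-\beta}$, we have $K^t2^i\le y^\nu$. The batch therefore costs $\tO(y^\nu+\tau^{-2}y^{\nu q-2})$, which is $\tO(\eps^{-\kappa})$ by \eqref{eq:budget}.

\emph{Cost of Stage 3.} Put $\Gamma=U/\sigma$. If $\Gamma\le1$, the stage makes no calls, so let $\Gamma>1$. Put $s=\min\{1,\beta_+-2\}$. Let $c_{t,i}$ be the number of invocations of $\Est(t,i,\cdot)$ in one run. Each of them makes at most $2Km_j$ invocations with indices $(t+1,i+j)$. Hence $\sum_ic_{t,i}2^{-(2+s)i}\le\Lambda^t$, where
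\[
\Lambda=2K\sum_{j\ge0}m_j2^{-(2+s)j}\le\frac{2304\,pK}{(1-2^{-s})^3}\le2^{17}s^{-3}K\log_2K .
\]
Here we used $1-2^{-s}\ge s/2$ and $p\le4\log_2K$. By \eqref{eq:betaplus}, $2^9\Lambda\gamma^{\beta_+}\le1$.

Every transition in \eqref{eq:est} can be charged to the first invocation in its difference. So it suffices to consider pairs with $t\le k$ and $\sigma_{t,i}<U$, of which there are $\tO(1)$. For such a pair put
\[
y=\max\{\sigma_{t,i}/\sigma,\gamma^{-t}\}\in[1,\Gamma/\gamma].
\]
Then $\gamma^ty\ge1$, $2^i\le2^t\gamma^ty$ and $\sigma_{t,i}\ge2^{-t}\sigma y$. Using $2+s\le\min\{3,\beta_+\}$ and $q\ge1/3$, we get
\[
c_{t,i}\le(8\Lambda)^t(\gamma^ty)^{\beta_+}\le2^{-6t}y^{\beta_+},\qquad
\sigma_{t,i}^{-2}c_{t,i}^q\le\sigma^{-2}y^{\beta_+q-2}.
\]
The cost of Stage 3 is therefore
\begin{equation}\label{eq:stage3}
\tO\Bigl(\max_{1\le y\le\Gamma/\gamma}\{y^{\beta_+}+\sigma^{-2}y^{\beta_+q-2}\}\Bigr).
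\end{equation}
We have $\sigma\ge\eps/8$ and $\Gamma\le8H\min\{1/\theta,u/\eps\}$. In particular $\Gamma\lesssim1/\eps$, so \eqref{eq:stage3} is $\tO(\eps^{-2}\Gamma^{\beta_+-2})$. Part (i) follows, because $\kappa(d,\max\{2,\beta\})=\kappa(d,\beta)$ and $u\le\|\Delta_\pi\|$ on the good event. For part (ii), use $\Gamma\lesssim h/\eps$ in \eqref{eq:stage3} and apply \eqref{eq:budget} with $\nu=\beta_+$.\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:pf-lower}
Let the certificate make at most $n$ calls. In both constructions $\pi\equiv1$ and $x_0=0$.

\emph{A hidden local change.} Let $d<\infty$. The reference model is deterministic, with
\[
\psi(x,a)=\Bigl(x_2,\dots,x_d,\frac{x_1+a}K\Bigr),\qquad r^a(x)=x_d-\gamma\,\frac{x_1+a}K .
\]
The function $v(x)=x_d$ satisfies $r^a(x)+\gamma v(\psi(x,a))=v(x)$. Thus every policy has value $v$, and $\pi$ is optimal. A block of $d$ actions maps $x$ to $((x_i+a_i)/K)_{i\le d}$. Hence every point of the grid
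\[
\mathcal G=\{0,K^{-m},\dots,1-K^{-m}\}^d
\]
can be reached from $0$ in $md$ steps without leaving $\mathcal G$.

For $z\in\mathcal G$ put $\phi_z(x)=(K^{-m}/2-\|x-z\|_\infty)_+$. Model $z$ adds $\phi_z(x)/K$ to the last coordinate of $\psi(x,0)$ and changes nothing else. That coordinate stays in $[0,1]$ and is $(2/K)$-Lipschitz. The function $V^\pi=v$ is unchanged. So model $z$ belongs to $\mathcal M_d$, and the procedure is told the same data as in the reference model.

The function $\phi_z$ vanishes on $\mathcal G\setminus\{z\}$. Steer from $0$ until the first visit to $z$, play action $0$ once, and then follow $\pi$. This shows that in model $z$
\begin{equation}\label{eq:gaps}
\Vs(z)-v(z)\ge\tfrac12\gamma K^{-m-1},\qquad\Vs(0)-v(0)\ge\tfrac12\gamma^{md+1}K^{-m-1}.
\end{equation}

The sets $\{\phi_z>0\}$ are disjoint. If $n<K^{md}/2$, one of them is queried with probability less than $1/2$ in the reference model. Until it is queried, the runs in the reference model and in model $z$ coincide. Thus in model $z$ we have $\Vh(0)\le v(0)+\eps$ with probability greater than $1/4$. This is impossible when the second bound in \eqref{eq:gaps} exceeds $\eps$.

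Take the largest $m$ for which it does. Since $\gamma^{md}K^{-m}=(K^{md})^{-1/\beta-1/d}$, we obtain $n\gtrsim\eps^{-1/(1/d+1/\beta)}$. For a uniform certificate, the same argument at the state $z$, with the first bound in \eqref{eq:gaps}, gives $n\gtrsim\eps^{-d}$.

For $\mathcal M_\infty$, use the one-dimensional construction with $\phi_z=\mathbb I_{\{z\}}$. There are $K^m$ alternatives and the gap at $0$ is at least $\gamma^{m+1}/K$. Hence $n\gtrsim\eps^{-\beta}$.

\emph{An unknown mean.} Let $\xi$ be uniform on $\{1,\dots,N\}$, let $w\in\{0,1\}^N$ have average $\bar w$, and let $\mathbf 1=(1,\dots,1)$. Put
\[
r^a(x)=x_d,\qquad\psi(x,0,\xi)=w_\xi\mathbf 1,\qquad\psi(x,a,\xi)=\tfrac12\mathbf 1\quad(a\ne0).
\]
This model belongs to $\mathcal M_d\subset\mathcal M_\infty$. We have $V^\pi(x)=x_d+\gamma H/2$ and $\Delta_\pi\equiv\gamma H(\bar w-1/2)_+$.

Draw the entries of $w$ independently with mean $1/2-s$, or with mean $1/2+s$, where $s=2\eps/\gamma\le1/4$. With probability tending to one as $N\to\infty$, we have $\Delta_\pi\equiv0$ in the first case and $\Delta_\pi>\eps$ in the second. The two laws of the output are therefore at total variation distance at least $1/2-o(1)$. Each call reveals at most one entry of $w$, so their Kullback--Leibler divergence is at most $16ns^2$. Pinsker's inequality gives $n\gtrsim\eps^{-2}$. The two constructions together prove the theorem.\qed

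\subsection{Proof of Theorem~\ref{th:sep}}\label{sec:pf-sep}
We build a random tree in which each level multiplies a difference of values by $\gamma\zeta$. The same level multiplies the information per call by an arbitrarily small multiple of $\zeta^2$.

\emph{The tree.} Fix an integer $J\ge8$, and put $s_l=2^{-l}$ and $\zeta=s_J/4$. For a sign $b=\pm1$, let $\nu_b$ be the law that gives mass
\[
\frac{1+b\,s_J/s_l}{4J}
\]
to each of the points $s_l$ and $-s_l$, for $l=1,\dots,J$, and the remaining mass to $0$. Then
\begin{equation}\label{eq:kink}
\int m_+\,\nu_b(dm)=\bar m+b\zeta,\qquad\bar m=\frac1{4J}\sum_ls_l .
\end{equation}
Signs are passed down a complete $N$-ary tree. A vertex with sign $b$ draws $m\sim\nu_b$, and its children receive independent signs with mean $m$. Let $\mu_j^\pm$ be the law of the leaf signs below a vertex of height $j$ and sign $\pm1$. Put $\mu_j=(\mu_j^++\mu_j^-)/2$.

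A deterministic algorithm that reads leaves adaptively ends with a partial assignment $\omega$ of $|\omega|$ leaves. We identify $\omega$ with its cylinder event and put
\[
z_j(\omega)=\frac{\mu_j^+(\omega)-\mu_j^-(\omega)}{\mu_j^+(\omega)+\mu_j^-(\omega)} .
\]
Say that height $j$ has \emph{rate} $I$ if $\E_{\mu_j}z_j(\omega)^2\le I\,\E_{\mu_j}|\omega|$ for every such algorithm. Height $0$ has rate $1$. At height $j+1$, let $\PP_m$ be the law of $\omega$ when the children of the top vertex have independent signs with mean $m$, and let $\E_m$ be the corresponding expectation.

\begin{lem}\label{lem:rate}
Suppose that height $j$ has rate $I$. Then every algorithm at height $j+1$ satisfies
\begin{equation}\label{eq:kl}
\KL(\PP_m\,\|\,\PP_0)\le2m^2I\,\E_m|\omega|\quad\text{for }|m|\le1/2 .
\end{equation}
Moreover, height $j+1$ has rate $\vartheta_J\zeta^2I$, where $\vartheta_J=32\max\{32/J,\,4/(\log J-2)\}$.
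\end{lem}
\begin{proof}
Let $\omega_c$ be the part of $\omega$ below the child $c$, and put $z_c=z_j(\omega_c)$. If the children's signs have means $m_c$, the likelihood ratio of $\omega$ with respect to $\PP_0$ is $\prod_c(1+m_cz_c)$. Its $\PP_0$-expectation is $1$ for all $(m_c)$. Comparing coefficients gives $\E_0z_cz_{c'}=0$ for $c\ne c'$.

Fix all leaves that are not below $c$. The algorithm then becomes an algorithm at height $j$. Hence, conditionally on those leaves,
\[
\E_0z_c=0,\qquad\E_0z_c^2\le I\,\E_0|\omega_c|,\qquad\E_mz_c=m\,\E_0z_c^2,\qquad\E_0|\omega_c|\le2\,\E_m|\omega_c| .
\]
It follows that $\E_m\log(1+mz_c)\le m\,\E_mz_c\le2m^2I\,\E_m|\omega_c|$. Averaging over the other leaves and summing over $c$ proves \eqref{eq:kl}. With $\Sigma=\sum_cz_c$, $Q=\sum_cz_c^2$ and $R=(\Sigma^2+Q)^{1/2}$, we also obtain
\begin{equation}\label{eq:R}
\E_0R^2=2\,\E_0Q\le2I\,\E_0|\omega| .
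\end{equation}

Let $\overline\PP_l=(\PP_{s_l}+\PP_{-s_l})/2$, with expectation $\overline\E_l$, and let $\Lambda_l=d\overline\PP_l/d\PP_0$. Put
\[
\bar\Lambda=\frac1J\sum_l\Lambda_l,\qquad Y=\frac1J\sum_l\frac{\Lambda_l-1}{s_l}.
\]
Under $\mu_{j+1}^\pm$, the density of $\omega$ with respect to $\PP_0$ is $(1+\bar\Lambda\pm4\zeta Y)/2$. Therefore
\begin{equation}\label{eq:z}
\E_{\mu_{j+1}}z_{j+1}^2=8\zeta^2\,\E_0\frac{Y^2}{1+\bar\Lambda},\qquad
2\,\E_{\mu_{j+1}}|\omega|=\E_0|\omega|+\frac1J\sum_l\overline\E_l|\omega| .
\end{equation}
Write $Y=Y'+Y''$, where $Y'$ collects the terms with $\Lambda_l\le\sqrt J$.

To bound $Y'$, use $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. This gives
\[
\exp(-s_l^2Q)\cosh(s_l\Sigma)\le\Lambda_l\le\cosh(s_l\Sigma).
\]
Hence $|\Lambda_l-1|\le s_l^2R^2$ whenever $s_lR\le1$. Summing two geometric series,
\[
|Y'|\le\frac1J\Bigl(\sum_{l:\,s_lR\le1}s_lR^2+\sum_{l:\,s_lR>1}\frac{\sqrt J}{s_l}\Bigr)\le\frac{4R}{\sqrt J}.
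\]
By \eqref{eq:R}, $\E_0(Y')^2\le32J^{-1}I\,\E_0|\omega|$.

To bound $Y''$, note that $\KL(\overline\PP_l\|\PP_0)=\E_0[\Lambda_l\log\Lambda_l-\Lambda_l+1]$ has a nonnegative integrand. With convexity and \eqref{eq:kl}, this gives
\[
\bigl(\tfrac12\log J-1\bigr)\,\overline\PP_l(\Lambda_l>\sqrt J)\le\KL(\overline\PP_l\|\PP_0)\le2s_l^2I\,\overline\E_l|\omega| .
\]
By the Cauchy--Schwarz inequality, $(Y'')^2\le\bar\Lambda\,J^{-1}\sum_ls_l^{-2}\Lambda_l\,\mathbb I_{\{\Lambda_l>\sqrt J\}}$. Thus
\[
\E_0\frac{(Y'')^2}{1+\bar\Lambda}\le\frac{4I}{\log J-2}\cdot\frac1J\sum_l\overline\E_l|\omega| .
\]
Insert these two bounds and $Y^2\le2(Y')^2+2(Y'')^2$ into \eqref{eq:z}.
\end{proof}

Choose $J$, depending only on $\gamma$, so that $\vartheta_J\le\gamma^2/2$. By the lemma, for every $N$ height $k$ has rate
\[
I_k=2^{-k}(\gamma\zeta)^{2k}.
\]

\emph{The MDP.} Put $c_0=0$ and $c_j=c_{j-1}+\bar m\zeta^{j-1}$, so that $c_j\in[0,1]$. The states are the vertices of a tree of height $k+1$ with root $x_0$, two states labelled $\pm1$, and an absorbing state with zero reward. The states $\pm1$ pay their label and lead to absorption.

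At a vertex, action $0$ pays nothing. It moves from an internal vertex to a uniformly chosen child, and from a leaf to the state given by the leaf's sign. Every other action leads to absorption. It pays $\gamma^{j+1}c_{j-1}$ at height $j\in\{1,\dots,k\}$, and it pays $-1$ at the leaves and at the root. Let $\pi\equiv1$. Then $r$ and $V^\pi$ do not depend on the signs, and each call reveals at most one leaf sign.

A vertex $v$ of height $j\le k$ has $\Vs(v)=\gamma^{j+1}F_v$. Here $F_v$ is the sign of $v$ if $j=0$, and otherwise
\[
F_v=\max\Bigl\{c_{j-1},\ \frac1N\sum_{v'\text{ child of }v}F_{v'}\Bigr\}\in[-1,1].
\]
We claim that $\E[F_v\mid v\text{ has sign }b]\to c_j+b\zeta^j$ as $N\to\infty$. This is clear for $j=0$. Suppose that it holds at height $j-1$. Given the draw $m$ at $v$, the variables $F_{v'}$ are independent, identically distributed and bounded. So $F_v\to c_{j-1}+\zeta^{j-1}m_+$ in probability, and \eqref{eq:kink} proves the claim at height $j$.

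Now give the children of the root independent signs with mean $m\in\{0,1/2\}$. Then $\Vs(x_0)\to\gamma^{k+2}(c_k+m\zeta^k)$ in probability. Let $k$ be the largest integer with $\gamma^{k+2}\zeta^k>4\eps$. For an $\eps$-accurate procedure, the laws of the output under the two values of $m$ are at total variation distance at least $1/2-o(1)$.

If the procedure makes at most $n$ calls, their Kullback--Leibler divergence is at most $I_kn/2$. This follows from \eqref{eq:kl}, applied for each value of the internal randomness. Pinsker's inequality and $N\to\infty$ give
\[
n\ge1/I_k=(\gamma\zeta)^{-(2+c)k},\qquad c=\frac{\log2}{\log(1/(\gamma\zeta))}>0 .
\]
Since $(\gamma\zeta)^k\le4\eps/(\gamma^3\zeta)$, the theorem follows.\qed

\end{document}
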